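# VARIATIONAL INCLUSIONS WITH UPPER SEMICONTINUOUS, COMPACT CONVEX-VALUED ONE-SIDED LIPSCHITZ MAPPINGS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study the inclusion $0\in g(x)-f(w)+A(g(x))$, $w\in T(x)$, in an arbitrary real Banach space. Here $g$ is a homeomorphism of the space and $f\circ T$ is upper semicontinuous with nonempty compact convex values. We prove that a one-sided Lipschitz condition with constant $\gamma<1$ holds if and only if, for every m-accretive $A$, the inclusion is solvable with a global error bound of constant $1/(1-\gamma)$. Under this condition we give an algorithm that converges strongly when $f\circ T\circ g^{-1}$ is also Hausdorff continuous and bounded on bounded sets. If this mapping is uniformly continuous on bounded sets and the space is uniformly smooth, closed bounded convex values suffice for existence and convergence.

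2020 Mathematics Subject Classification: 47H06, 47H04, 47J22, 47J25, 49J53.

## 1. Introduction

Resolvent methods for variational inclusions, as developed by Hassouni and Moudafi [10], turn an inclusion into a fixed point problem. Siddiqi and Ahmad [16, Theorem 4.3] combined this method with Nadler's selection rule [14] to treat the inclusion above. They assume a modulus of smoothness of order $t^2$, Lipschitz data, a resolvent that is a retraction, and inequalities among the constants that make the iteration contractive. Later work such as [13] allows more general resolvents in $q$-uniformly smooth spaces. The accretivity assumption in [16] concerns all pairs of values of $T$. As in He [11], it forces $f\circ T$ to be single-valued.

Two other lines of research give stronger solvability theorems. The first works in every Banach space but requires accretivity. It includes the theorems of Barbu [1] and Kobayashi [12] on continuous perturbations of m-accretive mappings. It also includes Bothe's theorem [4] on upper semicontinuous perturbations with compact convex values for which the sum is accretive.

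The second line replaces accretivity by Donchev's relaxed one-sided Lipschitz condition, which admits mappings that are nowhere single-valued. Donchev [7, 8] proved surjectivity theorems for such mappings. Beyn and Rieger [2, 3] localized the solutions in Euclidean space. Rieger and Weth [15] did so in separable Hilbert spaces, assuming upper hemicontinuity along weakly convergent sequences. The convergence theorems in [3, 15] require a Lipschitz constant smaller than twice the modulus of the one-sided constant.

In this paper we allow, at the same time, an arbitrary Banach space, an arbitrary m-accretive mapping, and a one-sided Lipschitz mapping that is only upper semicontinuous with compact convex values. To our knowledge, this combination is new. Theorem 4.2 gives existence with an error bound and shows that the one-sided condition is necessary for this conclusion. Theorem 4.3 gives convergence under additional boundedness and continuity assumptions, and Corollary 4.4 treats the setting of [16]. Our results do not include the finer Hilbert space localization of [3, 15], or perturbations defined only on $\overline{D(A)}$ as in [4, 12].

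## 2. Preliminaries and formulations

Let $E\ne\{0\}$ be a real Banach space with dual $E^*$ and normalized duality mapping
$$J(y)=\{j\in E^*:\langle y,j\rangle=\|y\|^2=\|j\|^2\}.$$
We write $B(y,r)$ for a closed ball, $\mathbb B=B(0,1)$, and $d(y,C)$ for the distance from $y$ to $C$. The Hausdorff metric on the family $CB(E)$ of nonempty closed bounded sets is $D(\cdot,\cdot)$. A compact-valued mapping $S$ is *upper semicontinuous* (usc) if, for each $x$ and $\epsilon>0$, we have $S(x')\subset S(x)+\epsilon\mathbb B$ for all $x'$ near $x$.

A mapping $A:D(A)\subset E\to2^E$ is *m-accretive* if, for every $\rho>0$, the resolvent $R_\rho=(I+\rho A)^{-1}$ is single-valued, defined on all of $E$, and nonexpansive. In that case, for $a\in A(y)$ and $a'\in A(y')$, some $j\in J(y-y')$ satisfies $\langle a-a',j\rangle\ge0$. Moreover,
$$a\in A(y)\iff y=R_\rho(y+\rho a),\tag{2.1}$$
so the graph of $A$ is closed.

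We need the Brøndsted–Rockafellar theorem for the convex function $\|\cdot\|$.

**PROPOSITION 2.1** [5]. *Let $b\in E$, $\phi\in E^*$, $\|\phi\|\le1$, and $\alpha>0$. Put $\beta=\|b\|-\langle b,\phi\rangle$. There exist $e\in E$ and $\psi\in E^*$ such that*
$$\|\psi\|\le1,\qquad\langle e,\psi\rangle=\|e\|,\qquad\|e-b\|\le\alpha,\qquad\|\psi-\phi\|\le\beta/\alpha.\tag{2.2}$$

Given $f,g:E\to E$, $T:E\to2^E$, and an m-accretive $A$, the problem GNVIP of [16] is to find $x\in E$ and $w\in T(x)$ with
$$0\in g(x)-f(w)+A(g(x)).\tag{2.3}$$
Our standing assumption is the following.

**(H)** The mapping $g$ is a homeomorphism of $E$ onto $E$, and each set $S(x)=f(T(x))$ is nonempty, closed, bounded, and convex.

Every continuous strongly accretive $g:E\to E$ is such a homeomorphism [6].

**DEFINITION 2.2.** The mapping $S$ is *$\gamma$-one-sided Lipschitz with respect to $g$* if
$$\sup_{w\in T(x)}\langle f(w),j\rangle-\sup_{w'\in T(x')}\langle f(w'),j\rangle\le\gamma\|g(x)-g(x')\|^2\tag{2.4}$$
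for all $x,x'\in E$ and all $j\in J(g(x)-g(x'))$.

For $g=I$, this is the relaxed one-sided Lipschitz condition [7, 9] written with support functions. By contrast, $f$ is *relaxed strongly accretive with respect to $T$* in the sense of [16] if, for some $\nu\ge0$,
$$\langle f(w)-f(w'),j\rangle\le-\nu\|x-x'\|^2\tag{2.5}$$
for all $x,x'$, all $w\in T(x)$, all $w'\in T(x')$, and all $j\in J(x-x')$.

We work in the variable $y=g(x)$. Put
$$F(y)=y-S(g^{-1}(y)),\qquad m(y,\phi)=\inf_{u\in F(y)}\langle u,\phi\rangle,\qquad\mu=1-\gamma.$$
Then $x$ solves GNVIP with some $w\in T(x)$ exactly when
$$0\in A(y)+F(y).\tag{2.6}$$
Condition (2.4) is equivalent to
$$m(y,\psi)\ge m(y-e,\psi)+\mu\|e\|\quad\text{whenever }\|\psi\|\le1,\ \langle e,\psi\rangle=\|e\|.\tag{2.7}$$

A triple $(y,a,u)$ is *admissible* if $a\in A(y)$ and $u\in F(y)$. Its *residual* is $\|a+u\|$. Admissible triples exist because $D(A)\neq\emptyset$. For $\epsilon\ge0$ we define
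$$F_\epsilon(y)=\overline{\operatorname{co}}\,F(B(y,\epsilon)),\qquad m_\epsilon(y,\phi)=\inf_{u\in F_\epsilon(y)}\langle u,\phi\rangle=\inf_{\|z\|\le\epsilon}m(y+z,\phi).\tag{2.8}$$

## 3. Iterative algorithms

In this section we assume (H) and (2.4) with $\gamma<1$, and $A$ is m-accretive. The first lemma takes the place of Nadler's rule. It is related to the Euler estimates of Donchev and Farkhi [9], with Proposition 2.1 substituting for smoothness of the norm.

**LEMMA 3.1.** *Let $t,M>0$, $\alpha\ge2tM$, and $\epsilon\ge0$. If $u\in F_\epsilon(y)$, $\|u\|\le M$, and $F_{\epsilon+\alpha}(y')\subset M\mathbb B$, then*
$$d\big(y-tu,\;y'-tF_{\epsilon+\alpha}(y')\big)\le(1-t\mu)\|y-y'\|+t\mu\alpha.\tag{3.1}$$

**PROOF.** Put $b=y-y'$. By the Hahn–Banach theorem, the distance in (3.1) equals
$$\sup_{\|\phi\|\le1}\Big\{\langle b,\phi\rangle-t\big[\langle u,\phi\rangle-m_{\epsilon+\alpha}(y',\phi)\big]\Big\}.\tag{3.2}$$
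Fix $\phi$, and take $\beta,e,\psi$ from Proposition 2.1. If $\|z\|\le\epsilon$, then $y+z-e\in B(y',\epsilon+\alpha)$. Applying (2.7) at $y+z$ and taking the infimum over $z$ gives
$$\langle u,\psi\rangle\ge m_\epsilon(y,\psi)\ge m_{\epsilon+\alpha}(y',\psi)+\mu(\|b\|-\alpha).$$
Replacing $\psi$ by $\phi$ changes each of $\langle u,\psi\rangle$ and $m_{\epsilon+\alpha}(y',\psi)$ by at most $M\beta/\alpha$. Hence the expression in braces in (3.2) is at most
$$\|b\|-\beta-t\mu(\|b\|-\alpha)+2tM\beta/\alpha\le(1-t\mu)\|b\|+t\mu\alpha.\qquad\square$$

The error term in (3.1) is too large for a comparison of consecutive iterates. We therefore compare each iterate with the one computed $N$ steps earlier, and then average. Comparing an orbit with its own translate is a classical device for accretive equations; compare [6], and the use of flows in [8].

**ALGORITHM 3.2.** Given an admissible triple $(y_0,a_0,u_0)$ and an integer $p\ge2$, set
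$$\rho=p^{-1},\quad h=p^{-6},\quad\alpha=p^{-5},\quad N=p^3,\quad K=p^4,\quad\epsilon_n=p^{-1}+\lfloor n/N\rfloor\alpha.$$
Define the shifted Yosida approximation
$$G(z)=\rho^{-1}\big[z+\rho a_0-R_\rho(z+\rho a_0)\big].$$
Starting from $z_0=y_0$, compute
$$z_{n+1}=z_n-h\big(G(z_n)+v_n\big),\qquad0\le n<KN.\tag{3.3}$$
For $n<N$, take $v_n=u_0$. For $n\ge N$, choose $v_n\in F_{\epsilon_n}(z_n)$ so that
$$\|z_{n+1}-z_{n+1-N}\|\le d\big(z_{n+1-N},\;z_n-hG(z_n)-hF_{\epsilon_n}(z_n)\big)+h\alpha.\tag{3.4}$$
The output is
$$y^p=R_\rho(z_{KN}+\rho a_0),\qquad a^p=G(z_{KN})\in A(y^p),\qquad u^p=\frac1N\sum_{n=KN-N}^{KN-1}v_n.$$

**LEMMA 3.3.** *Let $\ell,M>0$. Suppose that $F(B(y_0,4\ell))\subset M\mathbb B$ and $r=\|a_0+u_0\|<\mu\ell$. There is a constant $c$ such that, for all large $p$,*
$$\|y^p-y_0\|\le\frac r\mu+\frac cp,\qquad u^p\in F_{c/p}(y^p),\qquad\|a^p+u^p\|\le\frac cp.\tag{3.5}$$

**PROOF.** The mapping $W=I-\rho G$ is nonexpansive, $G$ is $2p$-Lipschitz, and $G(y_0)=a_0$ by (2.1). Put
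$$s=h/\rho,\qquad t=h/(1-s)\le2h,\qquad\tau=Nh=p^{-3},\qquad\kappa=1+1/\mu.$$
Then (3.3) reads
$$z_{n+1}=sW(z_n)+(1-s)(z_n-tv_n).\tag{3.6}$$
Take $p$ so large that $\alpha\ge2tM$, $h\mu\le1$, $\tau r\le1/p$, and $r/\mu+(2+\kappa)/p\le\ell$. Then $\epsilon_n\le2/p\le\ell$ for $n\le KN$.

The first $N$ steps iterate a single nonexpansive mapping, and $\|z_1-z_0\|=hr$. Hence $\|z_n-y_0\|\le\tau r$ for $n\le N$. In particular, $v_n\in F_{\epsilon_n}(z_n)$ also for $n<N$.

Put $\sigma_n=\|z_n-z_{n-N}\|$. We claim that
$$\sigma_n\le\tau r\,e^{-\mu h(n-N)}+\kappa\alpha,\qquad N\le n\le KN.\tag{3.7}$$
This holds for $n=N$. Suppose it holds up to $n$. For $i\le n$, move back from $z_i$ in steps of $N$ until the index is below $N$. Since $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$, we obtain
$$\|z_i-y_0\|\le\tau r+\frac{\tau r}{1-e^{-\mu\tau}}+K\kappa\alpha\le\frac r\mu+\frac{2+\kappa}p\le\ell.\tag{3.8}$$
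Thus $F_{\epsilon_i}(z_i)\subset M\mathbb B$ for $i\le n$. If $n<KN$, apply Lemma 3.1 with $y=z_{n-N}$, $y'=z_n$, $u=v_{n-N}$, and $\epsilon=\epsilon_{n-N}=\epsilon_n-\alpha$. Together with (3.4) and (3.6), it gives
$$\sigma_{n+1}\le s\sigma_n+(1-s)\big[(1-t\mu)\sigma_n+t\mu\alpha\big]+h\alpha=(1-h\mu)\sigma_n+h\mu\kappa\alpha.$$
This proves (3.7), and therefore (3.8) for all $i\le KN$.

In the remaining estimates the implied constants do not depend on $p$. We have $\|G(z_n)\|\le\|a_0\|+2p\ell$ and $\|v_n\|\le M$, so every step has length $O(hp)$. For $KN-N\le n\le KN$ it follows that
$$\|z_n-z_{KN}\|=O(p^{-2}),\qquad\|G(z_n)-a^p\|=O(p^{-1}).\tag{3.9}$$
Sum (3.3) over the last $N$ steps and divide by $\tau$. Since $K\tau=p$, (3.7) and (3.9) yield
$$\|a^p+u^p\|\le\frac{\sigma_{KN}}\tau+O(p^{-1})\le re^{-\mu(p-\tau)}+\kappa p^{-2}+O(p^{-1})=O(p^{-1}).$$
As $\|u^p\|\le M$, the vectors $a^p$ are bounded. Hence $y^p-z_{KN}=\rho(a_0-a^p)=O(p^{-1})$. The first assertion of (3.5) now follows from (3.8). The second follows from (3.9), the bound $\epsilon_n\le2/p$, and convexity. $\square$

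To obtain a single convergent sequence, we restart Algorithm 3.2.

**ALGORITHM 3.4.** Begin with any admissible triple. Let $(y_i,a_i,u_i)$ be the current triple and $r_i$ its residual. If $r_i=0$, keep the triple unchanged. Otherwise run Algorithm 3.2 from it with $p=2,3,\dots$ until
$$\|y^p-y_i\|\le2r_i/\mu,\qquad d(-a^p,F(y^p))<r_i/2.\tag{3.10}$$
Put $y_{i+1}=y^p$ and $a_{i+1}=a^p$, and choose $u_{i+1}\in F(y_{i+1})$ with $\|a_{i+1}+u_{i+1}\|\le r_i/2$. The approximate solutions of GNVIP are $x_i=g^{-1}(y_i)$.

## 4. Existence and convergence results

The points in (3.5) solve only a convexified problem approximately, and we have no Cauchy estimate for them. We show instead that they form a relatively compact set, although neither $F$ nor the resolvent is assumed to be a compact mapping. The use of resolvent steps of variable length is modeled on Kobayashi [12].

**LEMMA 4.1.** *Let $A$ be m-accretive. Let $F$ be usc with nonempty compact convex values and satisfy (2.7) with $\mu>0$. Suppose that $F(B(y_0,4\ell))\subset M\mathbb B$, where $\ell,M>0$, and that*
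$$y^p\in B(y_0,\ell),\quad a^p\in A(y^p),\quad u^p\in F_{\epsilon(p)}(y^p),\quad\epsilon(p)\to0,\quad a^p+u^p\to0.$$
*Then every subsequence has a further subsequence along which $y^p\to y$ and $u^p\to u$, where $u\in F(y)$ and $-u\in A(y)$.*

**PROOF.** Fix $0<\xi\le\mu\ell/2$. For $c\in E$, let $\Delta(c)$ be the supremum of those
$$0<\epsilon\le\min\{\ell,\ \xi/\mu,\ M/\mu\}$$
for which $F_\epsilon(c)$ has a finite cover by sets of diameter at most $\xi$. For small $\epsilon$, the closed convex set $F(c)+(\xi/3)\mathbb B$ contains $F_\epsilon(c)$. Since $F(c)$ is compact, $\Delta(c)>0$. The inclusion $F_\epsilon(c')\subset F_{\epsilon+\|c-c'\|}(c)$ shows that $\Delta$ is $1$-Lipschitz. Choose a finite $\xi$-net $V(c)$ of $F_{\Delta(c)/2}(c)$ contained in that set.

For a nonempty finite set $C$, put $\Theta(C)=\limsup_p d(y^p,C)$. We construct finite sets $C_i\subset B(y_0,3\ell)$ with $\Theta(C_i)\le\ell$, starting from $C_0=\{y_0\}$. Given $C_i$, let
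$$\alpha_i=\tfrac14\min_{c\in C_i}\Delta(c),\qquad t_i=\frac{\alpha_i}{2M},\qquad C'=\{R_{t_i}(c-t_iv):c\in C_i,\ v\in V(c)\}.$$
Note that $\mu\alpha_i\le\xi$, $t_i\mu<1$, and $V(c)\subset M\mathbb B$ for $c\in C_i$.

Take $p$ so large that $\epsilon(p)\le\alpha_i$, and let $c\in C_i$ be nearest to $y^p$. Then $\|u^p\|\le M$ and $F_{\epsilon(p)+\alpha_i}(c)\subset F_{\Delta(c)/2}(c)\subset M\mathbb B$. By Lemma 3.1, some $v\in V(c)$ satisfies
$$\|(y^p-t_iu^p)-(c-t_iv)\|\le(1-t_i\mu)\,d(y^p,C_i)+2t_i\xi.$$
Since $y^p=R_{t_i}(y^p+t_ia^p)$ and $a^p+u^p\to0$, nonexpansiveness gives
$$\Theta(C')\le(1-t_i\mu)\Theta(C_i)+2t_i\xi\le\ell.$$
For large $p$, the points of $C'$ nearest to $y^p$ therefore lie in $B(y_0,3\ell)$. Thus $C_{i+1}=C'\cap B(y_0,3\ell)$ is nonempty and $\Theta(C_{i+1})=\Theta(C')$. By induction,
$$\Theta(C_i)\le\frac{2\xi}\mu+\ell\prod_{n<i}(1-t_n\mu).\tag{4.1}$$

We claim that $\sum t_i=\infty$. Suppose not, and fix $k\ge1$. For $c\in C_k\subset D(A)$, put $\hat c_k=c$, choose $\hat a_k\in A(c)$, and define
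$$\hat c_{i+1}=R_{t_i}(\hat c_i),\qquad\hat a_{i+1}=(\hat c_i-\hat c_{i+1})/t_i\in A(\hat c_{i+1}),\qquad i\ge k.$$
By (2.1),
$$t_i\|\hat a_{i+1}\|=\|R_{t_i}(\hat c_i+t_i\hat a_i)-R_{t_i}(\hat c_i)\|\le t_i\|\hat a_i\|.$$
Hence $\|\hat c_{i+1}-\hat c_i\|\le t_i\|\hat a_k\|$, and $(\hat c_i)$ converges.

By nonexpansiveness, every point of $C_i$, $i\ge k$, lies within $M\sum_{n\ge k}t_n$ of one of these finitely many convergent sequences. Letting $k\to\infty$, we see that $\bigcup_iC_i$ is totally bounded. The positive continuous function $\Delta$ has a positive minimum on its compact closure. Then $\inf t_i>0$, a contradiction.

By (4.1), some $C_i$ has $\Theta(C_i)<3\xi/\mu$. As $\xi$ can be arbitrarily small, $\{y^p\}$ is totally bounded. If $y^p\to y$ along a subsequence, upper semicontinuity and convexity give $d(u^p,F(y))\to0$. Along a further subsequence, $u^p\to u\in F(y)$ and $a^p\to-u$. Since $A$ has closed graph, $-u\in A(y)$. $\square$

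We now prove the main result.

**THEOREM 4.2.** *Let $E$ be any real Banach space, let $g$ be a homeomorphism of $E$ onto $E$, and let $f\circ T$ be usc with nonempty compact convex values. For $\gamma<1$, the following are equivalent.*

(i) *The mapping $f\circ T$ is $\gamma$-one-sided Lipschitz with respect to $g$.*

(ii) *For every m-accretive $A$ and all $x_0\in g^{-1}(D(A))$, $w_0\in T(x_0)$, and $a_0\in A(g(x_0))$, GNVIP has a solution $(x,w)$ with*
$$\|g(x)-g(x_0)\|\le\frac{\|g(x_0)-f(w_0)+a_0\|}{1-\gamma}.\tag{4.2}$$

*In particular, under* (i), *GNVIP is solvable for every m-accretive $A$.*

**PROOF.** Statement (ii) says that, for every admissible triple $(y_0,a_0,u_0)$ with residual $r$, the ball $B(y_0,r/\mu)$ contains a solution of (2.6).

(i)⇒(ii). The mapping $F$ is locally bounded. Hence each $y_0$ has a radius $\ell>0$, independent of $A$, such that $F$ is bounded on $B(y_0,4\ell)$. Lemmas 3.3 and 4.1 prove the assertion whenever $r<\mu\ell$.

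For a general triple, put $q=a_0+u_0$ and
$$Z=\{(y,s)\in E\times[0,1]:(1-s)q\in A(y)+F(y)\}.$$
This set is closed, because $F$ is usc with compact values and $A$ has closed graph. Order it by
$$(y,s)\preceq(y',s')\iff s\le s'\ \text{ and }\ \mu\|y-y'\|\le(s'-s)r.$$
Every nonempty chain is a Cauchy net, and its limit is an upper bound in $Z$. Zorn's lemma gives a maximal element $(y,s)\succeq(y_0,0)$.

Suppose $s<1$, and take $s'\in(s,1]$ close to $s$. For the m-accretive mapping $A-(1-s')q$, there is an admissible triple at $y$ with residual $(s'-s)r$. The local assertion gives $(y',s')\in Z$ with $(y,s)\preceq(y',s')$, contrary to maximality. Thus $s=1$, and $y$ is the required solution.

(ii)⇒(i). Fix $y\in E$, $L>0$, and unit vectors $e\in E$, $\psi\in E^*$ with $\langle e,\psi\rangle=1$. The function $l(s)=m(y-se,\psi)$ is lower semicontinuous. Hence there is a largest $s_0\in[0,L]$ with $l(s_0)\le l(0)-\mu s_0$. To prove (2.7), we must show that $s_0=L$.

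Suppose $s_0<L$. Put $y_0=y-s_0e$, $r=\mu(L-s_0)$, and $c=l(s_0)-r$. Define $A$ on the ray $\{y_0-se:s\ge0\}$ by
$$A(y_0)=\{a:\langle a,\psi\rangle\ge-c\},\qquad A(y_0-se)=\{a:\langle a,\psi\rangle=-c\}\quad(s>0).$$
Its resolvent is
$$R_\rho(z)=y_0+\min\{0,\ \langle z-y_0,\psi\rangle+\rho c\}\,e,$$
so $A$ is m-accretive. Choose $u_0\in F(y_0)$ with $\langle u_0,\psi\rangle=l(s_0)$. Then $(y_0,re-u_0,u_0)$ is admissible with residual $r$.

By (ii), there are $s\in[0,L-s_0]$ and $u\in F(y_0-se)$ with $-u\in A(y_0-se)$. Consequently
$$l(s_0+s)\le\langle u,\psi\rangle\le c=l(s_0)-r.$$
This forces $s>0$ and gives $l(s_0+s)\le l(0)-\mu(s_0+s)$, contradicting the choice of $s_0$. $\square$

The next theorem concerns the algorithms. Its last case also gives existence for noncompact values.

**THEOREM 4.3.** *Let $E$ be a real Banach space and let $A$ be m-accretive. Assume* (H) *and (2.4) with $\gamma<1$, and let $F$ be bounded on bounded sets. Let $X$ be the set of all $x$ that solve GNVIP with some $w\in T(x)$. Start the algorithms from any admissible triple, with residual $r_0$.*

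(a) *If $S$ is usc with compact values, then $X$ is nonempty and compact, and the outputs of Algorithm 3.2 satisfy $d(g^{-1}(y^p),X)\to0$.*

(b) *Suppose that one of the following holds:*

- (b1) *$S$ is $D$-continuous with compact values;*
- (b2) *$F$ is uniformly $D$-continuous on bounded sets, and either $E$ is uniformly smooth or $A:E\to E$ is single-valued and continuous.*

*Then every stage of Algorithm 3.4 terminates, and $x_i$ converges strongly to some $x\in X$, with*
$$\|g(x_i)-g(x)\|\le\frac{4r_0}{1-\gamma}\,2^{-i}.\tag{4.3}$$

**PROOF.** Since $F$ is bounded on bounded sets, the radius $\ell$ in Lemmas 3.3 and 4.1 can be arbitrarily large.

(a) By these lemmas, every subsequence of $(y^p)$ has a further subsequence converging to a point of $g(X)$. Hence $X\ne\emptyset$ and $d(g^{-1}(y^p),X)\to0$.

If $u\in F(y)$ and $-u\in A(y)$, choose $j\in J(y-y_0)$ with $\langle-u-a_0,j\rangle\ge0$. By (2.7),
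$$\mu\|y-y_0\|^2\le\langle u,j\rangle-m(y_0,j)\le\|y-y_0\|\sup_{v\in F(y_0)}\|a_0+v\|.$$
Thus $g(X)$ is bounded. Lemma 4.1 with $\epsilon(p)=0$ shows that it is compact, and so is $X$.

(b) Consider a stage with $r_i>0$. By Lemma 3.3, the first test in (3.10) holds for all large $p$. In case (b1), Lemma 4.1 gives a subsequence with $y^p\to y$ and $-a^p\to u\in F(y)$. Along it,
$$d(-a^p,F(y^p))\le\|a^p+u\|+D(F(y),F(y^p))\to0.$$
In case (b2), convexity of $F(y^p)$ and (3.5) give
$$d(-a^p,F(y^p))\le\frac cp+\sup_{\|z\|\le c/p}D\big(F(y^p+z),F(y^p)\big)\to0.$$
So the stage terminates in both cases.

We have $r_i\le2^{-i}r_0$ and $\|y_{i+1}-y_i\|\le2r_i/\mu$. Therefore $y_i\to y$ for some $y$, $x_i\to x=g^{-1}(y)$, and (4.3) holds.

It remains to show that $y$ solves (2.6). In case (b1), this follows from Lemma 4.1. In case (b2), we have $d(u_i,F(y))\to0$. If $A$ is continuous, then $u_i\to-A(y)$, so $-A(y)\in F(y)$.

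If $E$ is uniformly smooth, then $E$ is reflexive and $J$ is single-valued and norm continuous. Along a subsequence, $u_i\rightharpoonup u\in F(y)$ and $a_i\rightharpoonup-u$. Put $z=R_1(y-u)$ and $a=y-u-z\in A(z)$. Passing to the limit in $\langle a_i-a,J(y_i-z)\rangle\ge0$ gives $-\|y-z\|^2\ge0$. Thus $z=y$ and $-u\in A(y)$. $\square$

We return to the data considered in [16].

**COROLLARY 4.4.** *Let $E$ be any real Banach space and let $A$ be m-accretive. Suppose that $f$ is $\lambda$-Lipschitz, $T:E\to CB(E)$ is $D$-Lipschitz with constant $\eta$, and (2.5) holds. Then $S=f\circ T$ is single-valued. Suppose also that $I-g$ is $P$-Lipschitz with $P<1$, and that one of the following holds:*

(1) $\lambda\eta P<(1+\nu)(1-P)$;

(2) *for some $0<\rho\le1$, the mapping $(1-\rho)I+\rho S$ is $Q$-Lipschitz and $(2-\rho)P+Q<1$.*

*Then GNVIP is solvable with a unique $x$, and Algorithm 3.4 gives $x_i\to x$. One can choose $w_i\in T(x_i)$ converging strongly to some $w$ such that $(x,w)$ is a solution.*

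**PROOF.** Let $w,w'\in T(x)$, $e=f(w)-f(w')$, and $j\in J(e)$. Choose $w(t)\in T(x+te)$ with $w(t)\to w$ as $t\downarrow0$. By (2.5), $\langle f(w(t))-f(w'),j\rangle\le0$. In the limit, $\|e\|^2\le0$. Thus $S$ is single-valued, and it is $\lambda\eta$-Lipschitz. By the contraction principle, $g$ is a bi-Lipschitz bijection, so (H) holds.

Let $b=g(x)-g(x')$ and $j\in J(b)$. Then
$$\|x-x'\|\le\frac{\|b\|}{1-P},\qquad\|x-x'-b\|\le\frac{P\|b\|}{1-P}.$$
In case (1), inserting $S(x-b)$ gives
$$\langle S(x)-S(x'),j\rangle\le\Big(-\nu+\frac{\lambda\eta P}{1-P}\Big)\|b\|^2.$$
In case (2),
$$\|(1-\rho)b+\rho(S(x)-S(x'))\|\le q\|b\|,\qquad q=\frac{Q+(1-\rho)P}{1-P}<1,$$
and pairing with $j$ gives (2.4) with $\gamma=1-(1-q)/\rho$. In both cases (2.4) holds with $\gamma<1$, and Theorem 4.3(b1) applies.

If $y,y'$ solve (2.6), accretivity gives $\langle F(y)-F(y'),j\rangle\le0$ for some $j\in J(y-y')$. Hence $y=y'$ by (2.7). Finally, following Nadler [14], choose $w_i\in T(x_i)$ with $\|w_{i+1}-w_i\|\le2\eta\|x_{i+1}-x_i\|$. These increments are summable, so $w_i\to w\in T(x)$, and $f(w)=S(x)$. $\square$

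**REMARK 4.5.** The proof of [16, Theorem 4.3] is valid for $0<\rho\le1$ and rests on the inequality in case (2), with particular values of $P$ and $Q$. Case (2) therefore covers every problem to which that proof applies, without smoothness of $E$ or the retraction assumption. For $g=I$, case (1) imposes no restriction on $\lambda$, $\eta$, or $\nu$.

The value used in that proof is $P=(1-2k+64C\delta^2)^{1/2}$. Here $k$ and $\delta$ are the accretivity and Lipschitz constants of $g$, and $Ct^2$ bounds the modulus of smoothness. Condition (4.3) of [16] prints $\lambda$ in place of $\delta$. With $\delta$, its requirement $P<1/2$ cannot be met: the modulus of smoothness at $2$ is at least $1$, so $C\ge1/4$, and $\delta\ge k$ then gives $P^2\ge15/16$. This is why case (2) allows arbitrary Lipschitz constants.

**EXAMPLE 4.6.** Let $E=c_0$ and $f=g=I$. Let $\Gamma(s)$ equal $[-2,-1]$, $[-2,2]$, or $[1,2]$ according as $s<0$, $s=0$, or $s>0$. Put
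$$\Gamma_n(s)=n^{-1}\Gamma(s)+s^{1/3}[1,2],\qquad T(x)=\{w:-w_n\in\Gamma_n(x_n-x_{n+1})\text{ for all }n\ge1\}.$$
The mapping $T$ is usc with compact convex values. It is nowhere single-valued and has no continuous selection.

If $j\in J(x-x')$ and $j_n>0$, then $x_n-x_n'=\|x-x'\|$, and hence $x_n-x_{n+1}\ge x_n'-x_{n+1}'$. The inequality is reversed if $j_n<0$. Both endpoints of $\Gamma_n$ are nondecreasing, so (2.4) holds with $\gamma=0$. Theorem 4.2 applies for every m-accretive $A$ on $c_0$.

**REMARK 4.7.** Neither $\gamma<1$ nor convexity can be omitted. Take $E=\mathbb R$, $g=I$, and $A=0$. There is no solution for $S(x)=x+1$, where $\gamma=1$. There is also none if $S(x)=\{-\operatorname{sgn}x\}$ for $x\ne0$ and $S(0)=\{-1,1\}$, where $\gamma=0$. We have not settled whether compactness of the values can be dropped for general $E$ and $A$.

**REMARK 4.8.** Algorithm 3.5 of [16] can diverge under the hypotheses of our Theorem 4.3. For $E=\mathbb R$, $g=3I$, $f=0$, and $A$ the normal cone to $\{0\}$, it gives $x_{n+1}=-2x_n$ for every $\rho$. Our algorithms are more expensive: they use $g^{-1}$, and one run of Algorithm 3.2 takes $p^7$ steps. The geometric estimate (4.3) counts restarts, not individual steps.
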